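# An Elementary Proof of Existence and Equivalence for Optimal Trusses in Unilateral Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klarbring, Petersson, and Rönnqvist proved that, for a single load, a stiffest truss with uniform contact forces exists and is found by rescaling the solutions of a dual pair of linear programs. Their assumptions are that the load does no positive work on admissible strain-free displacements and that it cannot be carried by uniform contact forces alone. We give a short, self-contained proof of this theorem, including the equivalence of the compliance, saddle-point, and limit design formulations. Existence is obtained by minimizing one function of the displacements over a half-space, and the equivalences are read off from one completed square. No linear programming duality, Farkas lemma, minimax theorem, or subdifferential calculus is invoked. The stiffness matrix may be singular for every design.

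**Key Words.** Truss topology design, unilateral contact, minimum compliance, limit design, complementary energy.

## 1. Introduction

In truss topology design, a given volume of material is shared among many candidate bars so that a given load is carried as stiffly as possible. When the truss rests on rigid obstacles, the initial gaps may be designed too, in order to make all contact forces equal. The resulting problem is nonconvex, and its stiffness matrices are usually singular.

Without contact, the plastic version is the linear program (LP) of Dorn, Gomory, and Greenberg (Ref. 1). Its equivalence with the elastic single-load problem is treated by Hemp (Ref. 2) and by Achtziger, Bendsøe, Ben-Tal, and Zowe (Ref. 3). Ben-Tal and Bendsøe (Ref. 4) eliminated the volumes in favor of a convex function of the displacements. Analogous reductions are those of Elfving (Ref. 5) in statistics and of Bouchitté and Buttazzo (Ref. 6) for continua.

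Klarbring, Petersson, and Rönnqvist (Ref. 7) extended the theory to contact with designed gaps. Their proof uses the calculus of saddle functions, LP duality, and the Farkas lemma. For prescribed gaps, Kočvara, Zibulevsky, and Zowe (Ref. 8) and Kanno (Ref. 9) gave convex reformulations, which Ref. 9 traces to the minimax theorem and Lagrange duality, respectively. The shortest route known to us combines the complementary energy principle with the Cauchy–Schwarz inequality, but it still leaves existence and equality of optimal values to duality theorems.

The present work proves the main theorem of Ref. 7, by which we mean the following statements. As there, we consider one load and one common contact force. Assumptions (A1) and (A2) are given in Section 2.4.

- (i) The saddle points of the potential energy are characterized by equilibrium together with maximal strain in every bar that is present (Theorem 3.1).
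- (ii) Under (A2), the saddle-point and compliance problems have solutions and the same optimal designs (Theorems 4.1 and 5.1).
- (iii) Under (A2), a dual pair of LPs is solvable, and the least compliance is one quarter of the square of their common value. Under (A1) and (A2), their solutions correspond to the states in (i) by rescaling (Theorem 6.2).
- (iv) One of the two LPs is equivalent to the limit design problem (Theorem 6.1).

These statements contain the theorems and corollaries of Sections 5–8 of Ref. 7. Assumption (A1), imposed there in (ii), is not needed for that part.

The ingredients are classical. The function $\psi$ below, and the view of volumes as its multipliers, come from Ref. 4; its contact version appears in Remark 3.2 of Ref. 7. Lemma 3.1 combines an energy identity of the type of Prager and Synge (Ref. 10) with the uniform energy argument of Prager and Taylor (Ref. 11). Lemma 3.2 is the least-norm descent argument of minimax theory; see Demyanov and Malozemov (Ref. 12) and compare Dax (Ref. 13).

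Our contribution is the way these are assembled. We construct the elastic optimum first and deduce the LP statements from it, reversing the order of Ref. 7. The volume constraint then confines the multipliers to a simplex, and contact adds only one ray. Hence, closedness of a general finitely generated cone, which is the hard step in the Farkas lemma, is never needed. The missing coercivity is supplied by a splitting of the admissible half-space.

## 2. State Equations and Design Problems

**2.1. Equilibrium.** The truss has $m\ge1$ bars with lengths $l_i>0$ and Young modulus $E>0$. A displacement $u\in\mathbb R^n$ elongates bar $i$ by $\gamma_i^Tu$, and $B$ is the matrix with rows $\gamma_i^T$. The load is $f\in\mathbb R^n$, and the rows of $C\in\mathbb R^{r\times n}$, $r\ge1$, are the contact normals. No rank conditions are imposed. For a total volume $V>0$, the bar volumes and the gaps range over

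$$\mathcal T=\{t\in\mathbb R^m\mid t\ge0,\ 1_m^Tt=V\},\qquad \mathcal G=\{g\in\mathbb R^r\mid 1_r^Tg=0\},$$

where $1_a\in\mathbb R^a$ is the vector of ones. The stiffness matrix and the potential energy are

$$K(t)=\sum_i t_iK_i,\qquad K_i=(E/l_i^2)\gamma_i\gamma_i^T,\qquad \Pi_t(u)=\tfrac12u^TK(t)u-f^Tu.$$

Equilibrium with contact forces $p$ means

$$K(t)u=f+C^Tp,\qquad Cu\le g,\qquad p\le0,\qquad p^T(Cu-g)=0.\tag{1}$$

Put $W=C^T1_r$ and

$$\mathcal A=\{(u,g)\in\mathbb R^n\times\mathcal G\mid Cu\le g\},\qquad \mathcal U=\{u\in\mathbb R^n\mid W^Tu\le0\},$$

$$\mathcal S=\{(u,\Lambda,t)\in\mathcal U\times\mathbb R_+\times\mathcal T\mid K(t)u+\Lambda W=f,\ \Lambda W^Tu=0\}.$$

**Lemma 2.1.** A vector $u$ lies in $\mathcal U$ if and only if $(u,g)\in\mathcal A$ for some $g$. For $(u,g)\in\mathcal A$ and $t\in\mathcal T$, conditions (1) hold with the uniform forces $p=-\Lambda1_r$ if and only if $(u,\Lambda,t)\in\mathcal S$.

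**Proof.** Summing the rows of $Cu\le g$ gives $W^Tu\le0$. Conversely, take $g=Cu-(W^Tu/r)1_r$. For the second claim, note that $C^Tp=-\Lambda W$ and $p^T(Cu-g)=-\Lambda W^Tu$. □

**2.2. Stiffness Problems.** The compliance and saddle-point problems are

$$(\mathcal C)\qquad \min\{\tfrac12f^Tu\mid(u,\Lambda,t)\in\mathcal S\},$$

$$(S\Pi)\qquad\text{find }(u,t)\in\mathcal U\times\mathcal T\text{ with }\Pi_{t'}(u)\le\Pi_t(u)\le\Pi_t(u'),\quad\forall(u',t')\in\mathcal U\times\mathcal T.$$

The version $(S\Psi)$ that retains the gaps asks for a saddle point of

$$\Psi(u,g,t)=\Pi_t(u)+I_{\mathcal A}(u,g)-I_{\mathcal T}(t),$$

minimal in $(u,g)$ and maximal in $t$. Here, an indicator $I$ is $0$ on its set and $+\infty$ elsewhere, and $\infty-\infty$ may be read as either infinity. Testing with $(0,0)\in\mathcal A$ and with any point of $\mathcal T$ shows that a saddle value is finite. So, $(S\Psi)$ is the saddle-point problem for $\Pi_t(u)$ on $\mathcal A\times\mathcal T$. By Lemma 2.1, $(u,g,t)$ solves it if and only if $(u,g)\in\mathcal A$ and $(u,t)$ solves $(S\Pi)$. The gaps need no further attention.

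**2.3. Linear Programs.** Let $k=\sqrt{2/(VE)}$ and $v_i=kl_i$, and let $\sigma_0>0$ be a stress limit. Consider

$$(\mathrm{LP})\qquad\max\{f^T\bar u\mid\bar u\in\mathcal U,\ -v\le B\bar u\le v\},$$

$$(\mathrm{LP})_d\qquad\min\{v^T(\rho^++\rho^-)\mid B^T(\rho^+-\rho^-)+\Lambda W=f,\ \rho^\pm\ge0,\ \Lambda\ge0\},$$

$$(\mathrm{LP})_L\qquad\min\{1_m^T\tau\mid B^Ts+\Lambda W=f,\ l_i|s_i|\le\sigma_0\tau_i\ \forall i,\ \Lambda\ge0\}.$$

The last is the limit design problem, with bar volumes $\tau$ and bar forces $s$.

**2.4. Assumptions.** The two hypotheses of Ref. 7 are:

- (A1) $f\ne\Lambda W$ for all $\Lambda\ge0$;
- (A2) $f^Tz\le0$ for all $z\in\mathcal U$ with $Bz=0$.

If some $z$ violates (A2), none of the above problems has a solution. Indeed, multiplication by $z^T$ shows that the force balances in $(\mathcal C)$, $(\mathrm{LP})_d$, $(\mathrm{LP})_L$ cannot hold. Moreover, adding $z$ to a displacement preserves feasibility, lowers $\Pi_t$, and raises the objective of (LP). Thus, (A2) holds automatically in any statement that presupposes a solution.

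## 3. Optimality Conditions

Write $\theta_i=t_i/V$, let $\|\cdot\|$ be the maximum norm, and introduce the scaled strains $e_i(u)=\gamma_i^Tu/v_i$. Since $e_i(u)^2=(V/2)u^TK_iu$, we have

$$\Pi_t(u)=\sum_i\theta_ie_i(u)^2-f^Tu,\qquad \psi(u):=\max_{t\in\mathcal T}\Pi_t(u)=\|e(u)\|^2-f^Tu.$$

We call $(u,\Lambda,t)$ an *optimal triplet* if it satisfies the conditions of Ref. 7:

- (j) $(u,\Lambda,t)\in\mathcal S$;
- (jj) $t_i=0$ whenever $|e_i(u)|<\|e(u)\|$.

For $t\in\mathcal T$, condition (jj) says exactly that $\Pi_t(u)=\psi(u)$.

To treat elastic and plastic designs together, we allow strains $y\in\mathbb R^m$ that need not come from a displacement. Their bar forces and energy are

$$s_i(t,y)=2\theta_iy_i/v_i,\qquad J(t,y)=\sum_i\theta_iy_i^2.$$

In particular, $s_i(t,e(u))=Et_i\gamma_i^Tu/l_i^2$, so $B^Ts(t,e(u))=K(t)u$. We call $(t,y,\Lambda)$ *balanced* if

$$t\in\mathcal T,\qquad\Lambda\ge0,\qquad B^Ts(t,y)+\Lambda W=f.$$

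**Lemma 3.1.** If $(t,y,\Lambda)$ is balanced and $u\in\mathcal U$, then

$$-J(t,y)\le\Pi_t(u)\le\psi(u).\tag{2}$$

Equality holds throughout if and only if $(u,\Lambda,t)$ is an optimal triplet and $s(t,y)=s(t,e(u))$. Moreover, if $(u,\Lambda,t)\in\mathcal S$, then $(t,e(u),\Lambda)$ is balanced and $J(t,e(u))=\frac12f^Tu$.

**Proof.** Multiplying the force balance by $u^T$ gives

$$f^Tu=2\sum_i\theta_iy_ie_i(u)+\Lambda W^Tu.$$

The choice $y=e(u)$ yields the last claim. In general, completing the square gives

$$J(t,y)+\Pi_t(u)=\sum_i\theta_i\bigl(y_i-e_i(u)\bigr)^2+\Lambda(-W^Tu).$$

Both terms on the right are nonnegative. They vanish exactly when $s(t,y)=s(t,e(u))$ and $\Lambda W^Tu=0$, and these two relations imply (j). The second inequality in (2) is an equality exactly under (jj). □

**Lemma 3.2.** Let $q_1,\dots,q_N$ be differentiable on $\mathbb R^n$, and let $u$ minimize $q=\max_iq_i$ over $\mathcal U$. Then, there are weights $\theta_i\ge0$ of sum one, vanishing unless $q_i(u)=q(u)$, and a number $\Lambda\ge0$ with $\Lambda W^Tu=0$, such that

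$$\sum_i\theta_i\nabla q_i(u)+\Lambda W=0.$$

**Proof.** Let $R$ be the set of values of the left-hand side for all such $\theta$ and $\Lambda$. It is the sum of a compact convex set and either $\{0\}$ or the ray $\mathbb R_+W$, so it is closed and convex. Let $d$ be its point of least Euclidean length. Minimality along the segment from $d$ to any $x\in R$ gives $d^Tx\ge d^Td$.

Suppose that $d\ne0$. Then, $d^T\nabla q_i(u)>0$ whenever $q_i(u)=q(u)$, and the other $q_i$ stay below $q(u)$ near $u$. Hence, $q(u-\varepsilon d)<q(u)$ for small $\varepsilon>0$. If $W^Tu<0$, these points lie in $\mathcal U$ for small $\varepsilon$. If $W^Tu=0$, then $d+W\in R$, so $d^TW\ge0$, and again they lie in $\mathcal U$. This contradicts the minimality of $u$. □

**Theorem 3.1.** A pair $(u,t)$ solves $(S\Pi)$ if and only if $(u,\Lambda,t)$ is an optimal triplet for some $\Lambda$.

**Proof.** For an optimal triplet and any $(u',t')\in\mathcal U\times\mathcal T$, Lemma 3.1 gives

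$$\Pi_{t'}(u)\le\psi(u)=\Pi_t(u)=-J(t,e(u))\le\Pi_t(u').$$

Conversely, at a saddle point, maximality in $t$ is (jj). Lemma 3.2, applied to the single function $\Pi_t$, gives (j). □

## 4. Existence of Solutions

**Theorem 4.1.** Suppose that (A2) holds. Then, an optimal triplet exists, so $(S\Pi)$ and $(S\Psi)$ have solutions. The function $\psi$ attains its minimum over $\mathcal U$, and this minimum equals $-\mu^2$ for some $\mu\ge0$. Furthermore:

- (a) every optimal triplet satisfies $\|e(u)\|^2=\frac12f^Tu=-\psi(u)=\mu^2$;
- (b) every balanced $(t,y,\Lambda)$ satisfies $J(t,y)\ge\mu^2$; if equality holds and $u$ is any minimizer of $\psi$ over $\mathcal U$, then $(u,\Lambda,t)$ is an optimal triplet and $s(t,y)=s(t,e(u))$;
- (c) $\mu>0$ if and only if (A1) holds.

**Proof.** Choose a linear complement $X$ of $\ker B$ as follows. If $W$ is orthogonal to $\ker B$, take any complement. Otherwise, $\ker B+W^\perp=\mathbb R^n$, and we take $X\subset W^\perp$.

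Write $u\in\mathcal U$ as $x+z$, with $x\in X$ and $Bz=0$. One of $W^Tx$ and $W^Tz$ is zero, so both $x$ and $z$ lie in $\mathcal U$. By (A2),

$$\psi(u)=\psi(x)-f^Tz\ge\psi(x).$$

On $X$, the function $\|e(\cdot)\|$ is a norm, so $\psi$ tends to $+\infty$ at infinity. It therefore attains its minimum over the closed set $X\cap\mathcal U\ni0$, and hence over $\mathcal U$. The minimum is at most $\psi(0)=0$, which defines $\mu$.

At a minimizer $u$, apply Lemma 3.2 to $q_i(u)=e_i(u)^2-f^Tu$, whose gradient is $VK_iu-f$. With $t=V\theta$, its conclusion is precisely (j) and (jj).

For any optimal triplet, Lemma 3.1 and (jj) give

$$-\psi(u)=J(t,e(u))=\tfrac12f^Tu,\qquad J(t,e(u))=\|e(u)\|^2.$$

By (2), $-J(t,e(u))$ is a lower bound for $\psi$ on $\mathcal U$, so $u$ is a minimizer. This proves (a). Statement (b) is Lemma 3.1 applied at a minimizer.

If $\mu=0$, an optimal triplet has $e(u)=0$, so $f=\Lambda W$. Conversely, if $f=\Lambda W$ with $\Lambda\ge0$, then $(t,0,\Lambda)$ is balanced for any $t\in\mathcal T$, and (b) gives $\mu=0$. □

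## 5. Equivalence of the Stiffness Problems

**Theorem 5.1.** Suppose that (A2) holds. Then, $\operatorname{opt}(\mathcal C)=\mu^2$, and every optimal triplet solves $(\mathcal C)$. If $(u',\Lambda,t)$ solves $(\mathcal C)$, then $(u,\Lambda,t)$ is an optimal triplet for every minimizer $u$ of $\psi$ over $\mathcal U$. Hence, $(\mathcal C)$, $(S\Pi)$, $(S\Psi)$ have the same optimal volumes $t$.

**Proof.** For $(u',\Lambda,t)\in\mathcal S$, Lemma 3.1 and Theorem 4.1(b) give

$$\tfrac12f^Tu'=J(t,e(u'))\ge\mu^2.$$

Optimal triplets attain this bound by Theorem 4.1(a). The remaining claims follow from the equality case of Theorem 4.1(b) and from Theorem 3.1. □

**Remark 5.1.** As observed in Ref. 7, the displacements need not agree. Take $m=n=2$, $r=1$, and

$$B=I,\qquad v=(1,1)^T,\qquad W=(-1,0)^T,\qquad f=(2,0)^T.$$

With $t=(V,0)^T$ and $\Lambda=0$, every $u=(1,a)^T$ satisfies (j) and has compliance $1$, while (jj) holds only for $|a|\le1$. So, $\mu=1$ and all these states solve $(\mathcal C)$, but only those with $|a|\le1$ solve $(S\Pi)$.

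## 6. Linear Programming Problems

**Theorem 6.1.** The substitution

$$s=\rho^+-\rho^-,\qquad\tau_i=(l_i/\sigma_0)(\rho_i^++\rho_i^-),$$

with $\Lambda$ unchanged, maps the solutions of $(\mathrm{LP})_d$ bijectively onto those of $(\mathrm{LP})_L$. For such solutions,

$$\rho_i^\pm=\max\{0,\pm s_i\},\qquad\operatorname{opt}(\mathrm{LP})_d=k\sigma_0\operatorname{opt}(\mathrm{LP})_L.$$

**Proof.** The substitution is linear, with inverse $\rho_i^\pm=\frac12(\sigma_0\tau_i/l_i\pm s_i)$. It turns $\rho_i^\pm\ge0$ into $l_i|s_i|\le\sigma_0\tau_i$, and $v^T(\rho^++\rho^-)$ into $k\sigma_01_m^T\tau$. Thus, the two programs are the same up to coordinates and a positive factor. At a solution, $\min\{\rho_i^+,\rho_i^-\}=0$, since otherwise both numbers could be lowered by the same amount. □

**Theorem 6.2.** Suppose that (A2) holds. Then, the three linear programs have solutions, and

$$\operatorname{opt}(\mathrm{LP})=\operatorname{opt}(\mathrm{LP})_d=2\mu,\qquad\operatorname{opt}(\mathcal C)=\tfrac14[\operatorname{opt}(\mathrm{LP})]^2.$$

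If (A1) also holds, the formulas

$$u=\mu\bar u,\qquad t_i=Vv_i(\rho_i^++\rho_i^-)/(2\mu),\tag{3}$$

with $\Lambda$ unchanged, map the pairs of solutions of (LP) and $(\mathrm{LP})_d$ bijectively onto the optimal triplets. The inverse is

$$\bar u=u/\mu,\qquad\rho_i^\pm=\max\{0,\pm Et_i\gamma_i^Tu/l_i^2\}.\tag{4}$$

**Proof.** By Theorems 5.1 and 6.1, it suffices to treat (LP) and $(\mathrm{LP})_d$. If (A1) fails, then $\mu=0$ and $f=\Lambda W$ with $\Lambda\ge0$. In that case, $\bar u=0$ and $(0,0,\Lambda)$ are solutions, with value zero. Assume now (A1), so that $\mu>0$.

If $\bar u$ is feasible in (LP), then $\|e(\bar u)\|\le1$, and

$$-\mu^2\le\psi(\mu\bar u)\le\mu^2-\mu f^T\bar u.\tag{5}$$

Hence, $f^T\bar u\le2\mu$.

If $(\rho^+,\rho^-,\Lambda)$ is feasible in $(\mathrm{LP})_d$, its value $w$ is positive by (A1). Set

$$t_i=\frac{Vv_i(\rho_i^++\rho_i^-)}{w},\qquad y_i=\frac w2\cdot\frac{\rho_i^+-\rho_i^-}{\rho_i^++\rho_i^-},$$

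with $y_i=0$ if $t_i=0$. Then, $t\in\mathcal T$ and $s(t,y)=\rho^+-\rho^-$, so $(t,y,\Lambda)$ is balanced. Since $\|y\|\le w/2$, Theorem 4.1(b) gives

$$\mu^2\le J(t,y)\le w^2/4.\tag{6}$$

Hence, $w\ge2\mu$.

Given an optimal triplet, define $\bar u$ and $\rho^\pm$ by (4). By (j) and Theorem 4.1(a), they are feasible and $f^T\bar u=2\mu$. By (jj),

$$v_i(\rho_i^++\rho_i^-)=2\theta_i|e_i(u)|=2\mu\theta_i.$$

So, $w=2\mu$, both points are solutions, and (3) returns the triplet.

Conversely, for any pair of solutions, equality holds throughout (5) and (6). Theorem 4.1(b) then shows that (3) is an optimal triplet with $\rho^+-\rho^-=s(t,e(u))$. By Theorem 6.1, $\rho^\pm$ are the positive and negative parts of this vector, so (4) returns the pair. □

**Remark 6.1.** For feasible points, the force balance gives

$$v^T(\rho^++\rho^-)-f^T\bar u=(v-B\bar u)^T\rho^++(v+B\bar u)^T\rho^--\Lambda W^T\bar u.$$

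The three terms are nonnegative and the optimal values are equal. Therefore, a feasible pair is a pair of solutions exactly when all three terms vanish. This is the complementarity form in which Ref. 7 also states its rescaling theorems.
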